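# Multi-scale Learning Curves: A Complete Classification of Epoch-wise Multiple Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A test error that falls, rises and falls again during training is commonly explained by features that are learned at different speeds. Which learning curves can this mechanism produce? We answer this question for gradient flow in the high-dimensional linear teacher-student model, with arbitrary feature scales, teacher, label noise, weight decay and ratio of samples to dimension. Every test error curve obeys two laws. First, training $k$ times longer multiplies the error by at most $\sqrt k$. Second, if the error drops by a factor $k$ after time $t$, it cannot quadruple again before time $t\sqrt{k/27}$. Our main result is that, on logarithmic axes, these are the only laws: every continuous shape that obeys them is produced by some choice of scales and teacher. When there are at least as many samples as features, we also determine all possible pairs of training and test curves.

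## 1 Introduction

The classical picture of generalization is a U-shaped curve. Modern models depart from it both as a function of model size (Belkin et al., 2019) and as a function of training time (Nakkiran et al., 2019). The second phenomenon, *epoch-wise double descent*, matters for early stopping, since a rising validation error need not mean that the best model has passed.

Heckel and Yilmaz (2020), Stephenson and Lee (2021) and Pezeshki et al. (2021) traced the phenomenon to features that are learned on different time-scales. Pezeshki et al. did so in a linear teacher-student model in which a modulation matrix sets the speed of each feature. Formulas for the learning curves of this model are now available for every covariance, along with examples having several descents (Bodin and Macris, 2022; Atanasov et al., 2025).

These results show that multi-scale features can produce double descent. They leave open how much the mechanism explains. If suitable scales could reproduce every curve, a match with experiment would be weak evidence for it. If they cannot, one wants to know exactly what it forbids. As a function of model size, ascents and descents can be arranged freely (Chen et al., 2020). To our knowledge, the corresponding question for training time has been open.

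In this work, we determine the range of the model. Particularly,

- We prove two laws that hold for every modulation matrix and every teacher. One limits the speed of overfitting. The other forces a waiting period after a deep descent. (Theorem 2)
- We show that these laws characterize the possible test error curves on logarithmic axes. (Theorem 1)
- For $n\ge d$, we characterize the possible pairs of training and test curves, which gives an exact phase diagram of their exponents. (Theorem 3, Section 3.2)
- We show that a large rise of the test error requires nearly $n$ fitted degrees of freedom. (Proposition 4)

## 2 Analytical Results

Existing formulas express the test error as a double contour or Fourier integral, from which its shape is hard to read. We work with an equivalent formula in which every term is positive.

**Notation.** Vectors are bold. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. Constants are absolute unless stated otherwise.

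### 2.1 A Teacher-Student Setup

We use the model of Pezeshki et al. (2021), allowing any teacher.

**Teacher:** Labels are $y=\boldsymbol z^T\boldsymbol W+\epsilon$, with independent $\boldsymbol z\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$.

**Student:** The student sees $\boldsymbol x=F^T\boldsymbol z$ and predicts $\hat y=\boldsymbol x^T\hat{\boldsymbol W}$. The eigenvalues $s_1,\dots,s_d$ of $FF^T$ are the *feature scales*. Let $W_j$ be the coordinates of $\boldsymbol W$ in the corresponding eigenbasis.

**Learning paradigm:** The student receives $n$ independent examples, with input matrix $X$. It runs gradient flow from $\hat{\boldsymbol W}=0$ on
$$\frac1{2n}\|\boldsymbol y-X\hat{\boldsymbol W}\|^2+\frac\lambda2\|\hat{\boldsymbol W}\|^2,\qquad\lambda\ge0 .$$
We let $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$. We assume that the scales stay bounded and that, weakly,
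$$\frac1n\sum_j\delta_{s_j}\to\Gamma,\qquad \sigma^2\delta_0+\sum_jW_j^2\delta_{s_j}\to P\ne0 .$$
A *model* is a triple $(\Gamma,P,\lambda)$. Any two nonzero finite measures with compact support in $[0,\infty)$ can occur, even with $\sigma=0$, since $P$ can be placed on $o(n)$ extra features. The isotropic teacher of Pezeshki et al. has $P=\sigma^2\delta_0+\Gamma/\gamma$.

**Macroscopic variables:** Let $L_G(t)$ be the limit of $\mathbb E(y-\hat y)^2$ on a fresh example. Let $L_T(t)$ be the limit of the expected mean squared error on the training set. The *noise amplification* $N(t)\ge1$ is the test error of the same student when the labels are pure noise of unit variance, that is, when $P=\delta_0$.

*Remark:* $L_G$ includes $\sigma^2$. Testing against noiseless labels gives the same classification for every shape that has a peak (App. B.8).

### 2.2 Main Results

A continuous function $g:[0,1]\to\mathbb R$ is a *test profile* if there are numbers $M\to\infty$, and a model for each of them, such that
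$$L_G(M^u)=M^{g(u)+o(1)}\quad\text{uniformly in }u\in[0,1].$$
Thus $g$ is the shape of a learning curve on log-log axes over many decades of time. The whole model, including $\gamma$ and $\lambda$, may vary with $M$.

**Theorem 1 (classification of test curves).** *A continuous function $g$ is a test profile if and only if:*

*(I) $g(u_2)-g(u_1)\le\frac12(u_2-u_1)$ whenever $u_1\le u_2$;*

*(II) $g(u_1)-g(u_2)\le2(u_3-u_1)$ whenever $u_1\le u_2<u_3$ and $g(u_3)>g(u_2)$.*

*Every such $g$ is realized with $\gamma<1$, no label noise and no weight decay.*

Both conditions come from inequalities that hold for each individual model.

**Theorem 2 (the two laws).** *For every model and all $0<t_1\le t_2<t_3$,*
$$L_G(t_2)\le\sqrt{t_2/t_1}\;L_G(t_1),\tag{1}$$
$$L_G(t_3)\ge4L_G(t_2)\quad\Longrightarrow\quad L_G(t_1)\le27\,(t_3/t_1)^2\,L_G(t_2).\tag{2}$$
*The factor in (1) cannot be reduced for any value of $t_2/t_1$.*

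*Remark:* By (1), stopping $k$ times too late costs at most a factor $\sqrt k$. Law (2) lets the past constrain the future. The error can fall arbitrarily fast, but a descent that is followed at once by overfitting cannot be steeper than $t^{-2}$.

**Training and test curves together.** Call a pair of continuous functions $(g,f)$ a *joint profile* if some sequence of models with $\gamma\le1$ and $\lambda=0$ has $L_G(M^u)=M^{g(u)+o(1)}$ and $L_T(M^u)=M^{f(u)+o(1)}$ uniformly.

**Theorem 3 (classification of pairs).** *Put $\nu=(g-f)/2$, $b=(g+f)/2$ and $\chi(u)=b(u)+2u-2\nu(u)$. Then $(g,f)$ is a joint profile if and only if:*

*(a) $\nu$ is nonnegative, nondecreasing and $\frac12$-Lipschitz;*

*(b) $b$ is nonincreasing;*

*(c) $\chi(u')\le\chi(u)$ whenever $u'\le u$ and $u\in\operatorname{supp}d\nu$.*

*Remark:* On the logarithmic scale, the ratio $L_G/L_T$ never falls and grows at most linearly. The product $L_GL_T$ never rises, so a rise in test error is paid for by an equal or larger fall in training error. The ratio can grow only while $t^4L_T^3/L_G$ is at a record high.

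**Peaks and interpolation.** Let $D(t)=\lim\frac1n\mathbb E\operatorname{Tr}(I-e^{-tX^TX/n})$ be the fitted degrees of freedom per example. For the isotropic teacher, $D=\gamma R$, where $R$ is the teacher-student alignment of Pezeshki et al.

**Proposition 4.** *If $\lambda=0$, then $L_G(t+v)\le L_G(t)/(1-D(v))$ for all $t,v\ge0$.*

### 2.3 Sketch of derivations

Complete proofs are in App. B.

**A positive formula.** Let $h_s(t)$ be the part of a teacher weight at scale $s$ that is still unlearned at time $t$. To all other features, this part looks like label noise of decreasing amplitude. Its contribution to the test error is
$$h_s(t)^2+\int\Big(x\int_0^te^{-x(t-v)}h_s(v)\,dv\Big)^2\mu(dx),$$
where the positive measure $\mu$ records how much noise is fitted at rate $x$.

**The exponent $1/2$.** We show that $\sqrt a\,\big(1+\mu[a,\infty)\big)$ is nondecreasing for every covariance. This gives (1) for pure noise. A truncation argument extends it to every teacher with no loss in the constant.

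**The exponent $2$.** If the error is going to rise by time $t_3$, the features that will cause the rise are present from the start. Until they are fitted, they act on faster features like a ridge penalty of order at least $1/t_3$. The resulting bias prevents the earlier error from falling by more than order $(t_3/t_1)^2$.

**Building a prescribed curve.** We factor the target into an increasing function, which will be $N$, and a decreasing one. The scale being learned at time $t$ is $N(t)/t$. A concave majorant turns the first factor into a distribution of scales $\Gamma$, and the second factor determines $P$. On stretches where $N$ is flat, the sample spectrum has a gap, which permits arbitrarily steep descents.

## 3 Worked Examples

### 3.1 Two scales at the interpolation threshold

Take $n$ fast features of scale $1$ and $o(n)$ slow features of scale $\kappa^{-2}$, so that $F$ has condition number $\kappa$. Let $\lambda=0$ and $P=\delta_1+\varepsilon\delta_{\kappa^{-2}}$. Then $\Gamma=\delta_1$, and solving (3) below gives $\mu(dx)=\frac1{2\pi}x^{-3/2}\sqrt{4-x}\,dx$ on $(0,4)$. Hence
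$$N(t)\sim(4-2\sqrt2)\sqrt{t/\pi}\qquad(t\to\infty).$$
Since $N$ is itself a test error curve, this proves the sharpness of (1). The bounds (10) give, for $t\ge1$,
$$L_G(t)\asymp\frac1{\sqrt t}+\frac{\varepsilon\sqrt t}{(1+\sqrt t/\kappa^2)^2}.$$
If $\kappa^{-4}\ll\varepsilon\ll1$, the error falls until $t\asymp1/\varepsilon$, rises at the maximal rate until $t\asymp\kappa^4$, and falls again. Overfitting by the fast features delays the slow ones from time $\kappa^2$ to time $\kappa^4$.

### 3.2 The Phase diagram

Theorem 1 decides which broken power laws occur. For $a,a',c>0$:

| Shape of $L_G$ | Occurs exactly when |
|---|---|
| $t^{-a}$, then $t^{c}$, then $t^{-a'}$ | $a\le2$ and $c\le\frac12$, with $a'$ arbitrary |
| $t^{-a}$ on $[1,t_1]$, flat until $t_2$, then $t^c$ | $t_2\ge t_1^{a/2}$ and $c\le\frac12$ |

Theorem 3 does the same for pairs. For $\gamma\le1$, the scalings $L_G\propto t^{\alpha}$ and $L_T\propto t^{-\alpha'}$ occur together exactly when $\alpha'=-\alpha\ge0$, or when $(\alpha,\alpha')$ lies in the quadrilateral with vertices
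$$(0,0),\qquad(\tfrac12,\tfrac12),\qquad(-\tfrac12,\tfrac32),\qquad(-2,2).$$
The second and third vertices are the ascent and the descents of Section 3.1.

## 4 Related Work and Discussion

Heckel and Yilmaz (2020) explain epoch-wise double descent as a superposition of bias-variance trade-offs. Olmin and Lindsten (2024) give necessary conditions for it in decoupled two-layer linear networks. The closest work is Bodin and Macris (2022), who derive the limiting curves for general Gaussian covariates and design examples with several descents. Equivalent formulas follow from dynamical mean-field theory (Bordelon et al., 2024) and from two-point deterministic equivalence (Atanasov et al., 2025). Lemma 1 below is a positive form of this known limit, and we prove it for completeness. Our contribution is to determine the set of curves that the limit generates.

Growth like $\sqrt t$ at the interpolation threshold is known in particular models. It follows from the isotropic formulas of Advani and Saxe (2017), and Yang et al. (2026) obtain it for power-law random features. Law (1) says that no covariance or teacher overfits faster over any time interval. We know of no earlier form of law (2).

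Ali et al. (2019) and Wu et al. (2025) bound the risk of gradient methods by that of ridge regression. The upper bound in (10) is of this type. Such bounds cannot give the classification, because gradient flow can descend much faster than ridge regression. The missing information is when it is prevented from doing so.

Pezeshki et al. suggested grokking as a further use of their model. For $n\ge d$, Theorem 3(a) excludes its sharpest form, a collapse of the test error while the training error stays flat. The provable grokking of Xu et al. (2026) uses random initialization and weight decay, which lie outside that theorem.

**Limitations.** The results concern Gaussian inputs and gradient flow from zero, with $n,d\to\infty$ taken first. The classification is on logarithmic axes. Bumps of bounded height obey Theorem 2 and Proposition 4, but we do not classify them. The constructions choose the teacher together with $F$, so the isotropic teacher alone need not realize every profile. Joint profiles for $d>n$ are not classified.

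## A Further Related Work and Discussion

**On model-wise and epoch-wise peaks.** Nakkiran et al. (2019) place the epoch-wise peak at interpolation, while Pezeshki et al. (2021, App. A) doubt that the two are linked. Proposition 4 shows that the height of the peak matters. A rise by a factor $k$ needs at least $n(1-1/k)$ fitted degrees of freedom. Small bumps can occur far from interpolation, but tall peaks cannot.

**On cross-validation.** Generalized cross-validation, which rescales the training error by a label-independent factor, is inconsistent for gradient descent (Patil et al., 2024). Lemma 5 shows that for $n\ge d$ the factor $N^2$ is correct for every teacher, up to an absolute constant and a doubling of time.

## B Technical Proofs

### B.1 A positive formula for the errors

Let $K=XX^T/n+\lambda I$ and
$$q(\tau)=1-\frac\lambda\tau-\int\frac s{s+\tau}\,\Gamma(ds).$$
We use the following theorem of Silverstein and Bai (1995). The spectral distribution of $K$ converges almost surely to a probability measure $\Phi_0$. Define $\tau$ by $1/\tau(p)=\int\Phi_0(dx)/(x+p)$. For $\zeta$ in the upper half-plane $\mathbb C_+$, the number $\omega(\zeta)=-\tau(-\zeta)$ is the unique solution in $\mathbb C_+$ of $\zeta=\omega\,q(-\omega)$. By continuation,
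$$p=\tau(p)\,q(\tau(p))\qquad(p>0).\tag3$$
Put $\tau_0=\tau(0+)\ge0$.

**Lemma 1.** *For each $s\ge0$ there is a probability measure $\Phi_s$ on $[0,\infty)$, and there is a measure $\mu$ on $(0,\infty)$ with bounded support and $\int x\,d\mu<\infty$, such that*
$$\int\frac{\Phi_s(dx)}{x+p}=\frac1{s+\tau(p)},\qquad\tau(p)=\tau_0+p+\int\frac{px}{x+p}\,\mu(dx).\tag4$$
*Define*
$$\varphi_s(t)=\int e^{-xt}\Phi_s(dx),\qquad h_s(t)=1-s\int_0^t\varphi_s,\qquad\psi_s(t,x)=x\int_0^te^{-x(t-v)}h_s(v)\,dv .$$
*Then $h_s$ is positive and nonincreasing, and*
$$L_G(t)=\int\ell_s(t)\,P(ds),\qquad\ell_s(t)=h_s(t)^2+\int\psi_s(t,x)^2\mu(dx).\tag5$$
*If $\lambda=0$, then $L_T(t)=\int\varphi_s(2t)\,P(ds)$.*

*Proof.* By rotation, take $F=\operatorname{diag}(\sqrt{s_j})$. The columns of $X$ are then $\sqrt{s_j}\,\boldsymbol z_j$, with independent standard Gaussian $\boldsymbol z_j\in\mathbb R^n$. Treat the noise as a column $\boldsymbol z_0$ with $s_0=0$ and $W_0=\sigma$.

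The expected errors are quadratic forms in $(W_0,\dots,W_d)$. They are diagonal, since flipping the signs of both $W_j$ and $\boldsymbol z_j$ changes neither error. It therefore suffices to take $\boldsymbol y=\boldsymbol z_j$ along an arbitrary sequence of indices with $s_j\to s$. The limits below are continuous in $s$, so by compactness the convergence is uniform in $j$.

Write $K=K_0+s_j\boldsymbol y\boldsymbol y^T/n$, with $K_0$ independent of $\boldsymbol y$. Then $\boldsymbol y^T(K_0+p)^{-1}\boldsymbol y/n\to1/\tau(p)$ in probability. The Sherman-Morrison formula gives
$$\boldsymbol y^T(K+p)^{-1}\boldsymbol y/n\to1/(s+\tau(p)).$$
So the spectral measure of $K$ in the vector $\boldsymbol y/\sqrt n$ converges weakly in probability to a probability measure $\Phi_s$ satisfying (4). Appending one feature defines $\Phi_s$ for any $s$. For bounded $s$ the supports are uniformly bounded, because $\|K\|$ is. It follows that $\boldsymbol y^Te^{-vK}\boldsymbol y/n\to\varphi_s(v)$ in every $L^k$, since this quantity is at most $\|\boldsymbol y\|^2/n$. When $\lambda=0$ the residual is $e^{-tK}\boldsymbol y$, which gives the formula for $L_T$.

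Let $\Pi=\int s^2\Phi_s\,\Gamma(ds)$. Equation (3) reads
$$\tau(p)=p+\lambda+\int s\,d\Gamma-\int\frac{\Pi(dx)}{x+p}.$$
Since $\tau\ge0$, we have $\int x^{-1}d\Pi<\infty$. Setting $\mu=x^{-2}\Pi$ completes (4). For $s>0$ we have $\varphi_s>0$ and $s\int_0^\infty\varphi_s=s/(s+\tau_0)\le1$, so $h_s>0$.

The flow is $\hat{\boldsymbol W}=X^T\boldsymbol\alpha/n$ with $\boldsymbol\alpha(t)=\int_0^te^{-vK}\boldsymbol y\,dv$. The error in latent coordinate $j$ is $h^{(n)}=1-s_j\boldsymbol y^T\boldsymbol\alpha/n$, which converges to $h_s$ in $L^4$. Moreover $\boldsymbol\alpha'=\boldsymbol y-K\boldsymbol\alpha=h^{(n)}\boldsymbol y-K_0\boldsymbol\alpha$. With $H=\frac1n\sum_{i\ne j}s_i^2\boldsymbol z_i\boldsymbol z_i^T$, the other coordinates contribute
$$\frac{\boldsymbol\alpha^TH\boldsymbol\alpha}n=\iint_{[0,t]^2}h^{(n)}(v)\,h^{(n)}(v')\,\frac{\boldsymbol y^Te^{-(t-v)K_0}He^{-(t-v')K_0}\boldsymbol y}n\,dv\,dv'.$$
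Given the other columns, the last quadratic form has variance at most $2\|H\|^2/n$, and $\mathbb E\|H\|^2=O(1)$. With $w=2t-v-v'$, its conditional mean is
$$\frac1n\sum_{i\ne j}s_i^2\,\frac{\boldsymbol z_i^Te^{-wK_0}\boldsymbol z_i}n\;\xrightarrow{L^2}\;\int s^2\varphi_s(w)\,\Gamma(ds)=\int x^2e^{-xw}\mu(dx).$$
Here we applied the earlier convergence to the design with column $j$ deleted. Hölder's inequality and dominated convergence give (5). ∎

Since $h_0=1$, we have $N(t)=\ell_0(t)=1+\int(1-e^{-xt})^2d\mu$. Define also
$$r(t)=\tau_0+\int xe^{-xt}d\mu,\qquad U(t)=1+\int_0^tr,\qquad dU=\delta_0+r\,dt .$$
The Laplace transforms of $dU$, $\varphi_s$ and $h_s$ are $\tau/p$, $1/(s+\tau)$ and $\tau/(p(s+\tau))$. Using also $y/(1+y)\le1-e^{-y}$, we get
$$h_s=dU*\varphi_s,\qquad\tau'(1/t)\le N(t)\le U(t),\qquad N(\infty)=\tau'(0+),\qquad0\le N'\le2r.\tag6$$

### B.2 The tail of $\mu$

**Lemma 2.** *The function $S(a)=1+\mu[a,\infty)$ is continuous on $(0,\infty)$, and $\sqrt a\,S(a)$ is nondecreasing.*

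*Proof.* If $q\equiv1$ then $\mu=0$, so assume otherwise. The function
$$Y(\omega)=\frac1{q(-\omega)}=\Big(1+\frac\lambda\omega+\int\frac{s\,\Gamma(ds)}{\omega-s}\Big)^{-1}$$
maps $\mathbb C_+$ into itself. It is analytic near infinity, real on the real axis there, and tends to $1$. By Nevanlinna's representation, $Y(\omega)=1+\int\eta(dx)/(x-\omega)$ for a finite positive measure $\eta$ of compact support. Put
$$\rho(\zeta)=\frac{\omega(\zeta)}\zeta=Y(\omega(\zeta))=1-\frac{\tau_0}\zeta+\int\frac{x\,\mu(dx)}{x-\zeta}.$$
For $G\in\{\rho,Y\}$, let $\mathcal IG(\zeta)=\int_1^\infty(G(c\zeta)-1)\,dc/c$. This function is analytic on $\mathbb C_+$, with derivative $-(G(\zeta)-1)/\zeta$. Since $d\zeta/\zeta=d\omega/\omega-dY/Y$,
$$\mathcal I\rho(\zeta)=\mathcal IY(\omega)+Y(\omega)-1-\log Y(\omega),\qquad\omega=\omega(\zeta).\tag7$$
Indeed, the two sides have equal differentials and vanish as $\zeta\to i\infty$.

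Let $\theta=\arg\omega$ and $\delta=\arg\zeta$, so that $\arg Y=\theta-\delta$. For real $x$, the triangle inequality gives
$$\int_1^\infty\frac{dc}{|x-c\omega|^2}=\int_0^1\frac{dv}{|vx-\omega|^2}\ge\int_0^1\frac{dv}{(v|x-\omega|+(1-v)|\omega|)^2}=\frac1{|\omega|\,|x-\omega|}.$$
Therefore
$$\operatorname{Im}\mathcal IY(\omega)\ge\sin\theta\int\frac{\eta(dx)}{|x-\omega|}\ge(|Y|-1)\sin\theta\ge\operatorname{Im}Y-\delta|Y|-\sin\theta .$$
Insert this in (7) and use $\theta+\sin\theta\le\pi$. We obtain
$$\pi+\operatorname{Im}\mathcal I\rho(\zeta)\ge2\operatorname{Im}\rho(\zeta)-\delta\,|\rho(\zeta)|.\tag8$$
Direct integration gives
$$\operatorname{Im}\mathcal I\rho(\zeta)=-\tau_0\operatorname{Im}(1/\zeta)+\int\big(\arg(\zeta-x)-\arg\zeta\big)\,\mu(dx).$$

Now take $\zeta=a+i\varepsilon$, with $a$ in a compact subset of $(0,\infty)$, and let $\varepsilon\downarrow0$. The last integrand is uniformly $O(\min(x,1))$. So the left side of (8) converges boundedly to $\pi S(a)$ for almost every $a$. By Stieltjes inversion, $\operatorname{Im}\rho\,da\to\pi a\,\mu(da)$ vaguely. Finally, $\int\delta|\rho|\,da=O(\varepsilon\log(1/\varepsilon))$. Hence
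$$2a\,\mu(da)\le S(a)\,da .$$
So $\mu$ has no atoms, and $d(\sqrt a\,S)\ge0$. ∎

### B.3 The first law (Eq. 1)

Fix $s\ge0$, $t>0$ and $c\ge1$, and write $h=h_s(t)$. By (5), it suffices to prove $\ell_s(ct)\le\sqrt c\,\ell_s(t)$. Define
$$J(x)=1-\frac xh\int_0^te^{xv}\big(h_s(v)-h\big)\,dv .$$
Since $h_s$ is nonincreasing, $J$ is nonincreasing, with $J(0)=1$. For the same reason,
$$0\le\psi_s(t',x)\le h\big(1-e^{-xt'}J(x)\big)\qquad(t'\ge t),$$
with equality on the right at $t'=t$. Let $J_\pm$ be the positive and negative parts of $J$, and set
$$\Theta(x)=\big(1-e^{-xt}J_+(x)\big)^2,\qquad\Xi(x)=\big(1+e^{-xt}J_-(x)\big)^2-1\ge0 .$$
Considering the two signs of $J(x)$, and using $J_+(cx)\le J_+(x)$, we find
$$\psi_s(t,x)^2=h^2\big(\Theta(x)+\Xi(x)\big),\qquad\psi_s(ct,x)^2\le h^2\big(\Theta(cx)+\Xi(x)\big).$$
The function $\Theta$ is continuous and nondecreasing from $0$ to $1$. By Fubini's theorem and Lemma 2,
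$$1+\int\Theta(cx)\,\mu(dx)=\int S(a/c)\,d\Theta(a)\le\sqrt c\int S(a)\,d\Theta(a)=\sqrt c\,\Big(1+\int\Theta\,d\mu\Big).$$
Add $\int\Xi\,d\mu$ and multiply by $h^2$. ∎

### B.4 The second law (Eq. 2) and Proposition 4

For $a>0$ let $A(a)=\int a^2(s+a)^{-2}P(ds)$, and put $A(0)=0$. Then $A(a)$ is nondecreasing and $A(a)/a^2$ is nonincreasing.

**Lemma 3.** *For $0<t\le t'$,*
$$L_G(t')\le\Big(1+\frac{N(t')}{N(t)}\Big)L_G(t),\tag9$$
$$N(t)\,A(r(t))\le L_G(t)\le3N(t)\,A(\tau(1/t)).\tag{10}$$

*Proof.* Write $h=h_s(t)$. Set $\psi_s(\cdot,\infty)=h_s$, so that $\ell_s(t)=\|\psi_s(t,\cdot)\|^2$ in $L^2(\mu+\delta_\infty)$. Since $h_s$ is nonincreasing, $\Delta=\psi_s(t,\cdot)-h\,\psi_0(t,\cdot)$ is nonnegative, and
$$\psi_s(t',x)\le e^{-x(t'-t)}\psi_s(t,x)+\big(1-e^{-x(t'-t)}\big)h\le\Delta(x)+h\,\psi_0(t',x).\tag{11}$$
Thus
$$\ell_s(t)\ge\|\Delta\|^2+h^2N(t),\qquad\ell_s(t')\le\big(\|\Delta\|+h\sqrt{N(t')}\big)^2 .$$
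The Cauchy-Schwarz inequality gives (9).

For $s>0$, (6) gives $h\ge r(t)\int_0^t\varphi_s=r(t)(1-h)/s$. Hence $h\ge r(t)/(s+r(t))$. Together with $\ell_s\ge h^2N$, this is the lower bound in (10).

Let $\bar h=\frac1t\int_0^th_s\ge h$. Chebyshev's integral inequality, applied twice, gives
$$\psi_s(t,x)\le(1-e^{-xt})\,\bar h,\qquad(1-e^{-1})\,\bar h\le\frac1t\int_0^te^{-v/t}h_s(v)\,dv\le\frac{\tau(1/t)}{s+\tau(1/t)} .$$
Since $(1-e^{-1})^{-2}<3$, the upper bound follows. ∎

**Lemma 4.** *If $\tau_0=0$ or $N(\infty)\ge3N(t)$, then $\tau(1/t)\le3N(t)/t$.*

*Proof.* The function $q$ is concave and nondecreasing. It is positive on $(\tau_0,\infty)$, and $q(\tau_0)=0$ if $\tau_0>0$. With $p=1/t$ and $\tau=\tau(p)$, equation (3) gives $1/\tau'(p)=q(\tau)+\tau q'(\tau)$.

If $\tau\ge2\tau_0$, then $q'(\tau)\le q(\tau)/(\tau-\tau_0)\le2q(\tau)/\tau$. So $1/\tau'(p)\le3p/\tau$, and the claim follows from (6).

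If $\tau<2\tau_0$, then
$$\frac1{\tau'(p)}\le(2\tau-\tau_0)\,q'(\tau_0)<3\tau_0\,q'(\tau_0)=\frac3{\tau'(0+)} .$$
By (6) this gives $N(\infty)<3N(t)$, contrary to the hypothesis. ∎

*Proof of (2).* Write $N_i=N(t_i)$. By (9), the hypothesis of (2) implies $N_3\ge3N_2$. We prove the stronger statement
$$N_3\ge3N_2\quad\Longrightarrow\quad L_G(t_2)\ge\frac1{27}\Big(\frac{N_2}{N_1}\Big)^3\Big(\frac{t_1}{t_3}\Big)^2L_G(t_1).\tag{12}$$
Since $N'\le2r$ and $r$ is nonincreasing, $r(t_2)\ge(N_3-N_2)/(2t_3)\ge N_2/t_3$. By (10) and Lemma 4,
$$L_G(t_2)\ge N_2\,A(N_2/t_3),\qquad L_G(t_1)\le3N_1\,A(3N_1/t_1).$$
Applying (1) to $N$ shows that $N_2/t_3\le N_1/t_1$. Now (12) follows because $A(a)/a^2$ is nonincreasing. ∎

*Proof of Proposition 4.* The first inequality in (11) and convexity give
$$\psi_s(t+v,x)^2\le\psi_s(t,x)^2+(1-e^{-xv})\,h_s(t)^2 .$$
Hence $\ell_s(t+v)\le\ell_s(t)+h_s(t)^2(U(v)-1)\le U(v)\,\ell_s(t)$. Finally, $1=(dU*\varphi_0)(v)\ge U(v)\varphi_0(v)$ and $\varphi_0=1-D$. ∎

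### B.5 The training error

In this section and the next, $\lambda=0$ and $\gamma\le1$. Then $q>0$ on $(0,\infty)$, so $\tau_0=0$. Lemma 4 and the inequality $1-e^{-y}\le2y/(1+y)$ give
$$N(t)\le U(t)\le2t\,\tau(1/t)\le6N(t).\tag{13}$$
Differentiating (4) and using (6) gives
$$\int\frac{\Phi_s(dx)}{(x+1/t)^2}\le\frac{N(t)}{(s+\tau(1/t))^2}.\tag{14}$$

**Lemma 5.** $\;N(t)^2L_T(t)\le L_G(t)\lesssim N(t)^2L_T(t/2)$.

*Proof.* Let $E_x(v)=e^{-xv}$. We claim that
$$\varphi_s(v+v')=\varphi_s(v)\varphi_s(v')+\int(\varphi_s*E_x)(v)\,(\varphi_s*E_x)(v')\,x^2\mu(dx).\tag{15}$$
Indeed, by (4), both sides have the double Laplace transform
$$\frac{\tau(p)-\tau(p')}{(p-p')(s+\tau(p))(s+\tau(p'))}.$$
Convolve (15) with $dU$ in each variable and use $h_s=dU*\varphi_s$. This gives
$$\ell_s(t)=\int\Big(\int_{[0,t]}e^{-x(t-v)}\,dU(v)\Big)^2\Phi_s(dx).$$
The inner integral is at least $N(t)e^{-xt}$, which proves the lower bound. Splitting it at $t/2$ shows that it is at most $U(t)e^{-xt/2}+2r(t/2)/(x+1/t)$. Since $\varphi_s$ is nonincreasing,
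$$\frac1{s+\tau(1/t)}=\int_0^\infty e^{-v/t}\varphi_s(v)\,dv\lesssim\int_0^{t/2}\varphi_s .$$
With (13) and (14), we obtain
$$\ell_s(t)\lesssim N(t)^2\varphi_s(t)+N(t)\,r(t/2)^2\Big(\int_0^{t/2}\varphi_s\Big)^2 .$$
Put $m(t)=\int x^2e^{-xt}d\mu$. Equation (15) at $v=v'=t/2$ gives $m(t)\big(\int_0^{t/2}\varphi_s\big)^2\le\varphi_s(t)$. It remains to prove that $r(t)^2\lesssim N(t)\,m(2t)$ for all $t$.

Let $S_0=S(1/t)\lesssim N(t)$. Choose $a<1/t$ with $S(a)=2S_0$, or $a=0$ if there is none. By Cauchy-Schwarz,
$$\int_{x\ge a}xe^{-xt}d\mu\le\sqrt{2S_0\,m(2t)} .$$
If $a>0$, Lemma 2 gives
$$\int_{x<a}x\,d\mu=\int_0^a\big(S(x)-S(a)\big)\,dx\le aS(a)=2aS_0 .$$
Also $m(2t)\ge e^{-2}a^2\mu[a,1/t)=e^{-2}a^2S_0$. So this part is $O\big(\sqrt{S_0\,m(2t)}\big)$ too. ∎

### B.6 Building a prescribed curve

**Lemma 6.** *Let $\nu$ and $b$ be continuous and piecewise linear on $[0,\bar u]$, with $\nu(0)=b(0)=0$. Suppose that $b$ is nonincreasing, that the slopes of $\nu$ lie in $[0,\frac12]$, and that its first slope is positive. Suppose that $\chi=b+2u-2\nu$ satisfies $\chi(u')\le\chi(u)+\varepsilon$ whenever $u'\le u\in\operatorname{supp}d\nu$, for some $\varepsilon\ge0$.*

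*Put $\mathcal N(M^u)=M^{\nu(u)}$, $\mathcal B(M^u)=M^{b(u)}$ and $\Lambda=M^\varepsilon\log M$. For all large $M$ there is a model with $\gamma<1$ and $\lambda=0$ such that, on $[1,M^{\bar u}]$,*
$$\mathcal B\mathcal N\lesssim L_G\lesssim\Lambda\,\mathcal B\mathcal N,\qquad\mathcal B/\mathcal N\lesssim L_T\lesssim\Lambda\,\mathcal B/\mathcal N .$$
*The constants may depend on $b$ but not on $M$.*

*Proof.* Extend $\mathcal N$ and $\mathcal B$ by constants to $(0,\infty)$, and put $\beta(t)=\mathcal N(t)/t$. Then $\beta$ is a decreasing bijection of $(0,\infty)$. For $c\ge1$,
$$\beta(ct)\le\beta(t)/\sqrt c,\qquad\mathcal B(t/c)\le c^{C}\mathcal B(t).\tag{16}$$

*Step 1: the scales.* Define $w$ by $w(\beta(t))=1/\mathcal N(t)$. It is nondecreasing, and $w(\tau)/\tau$ is nonincreasing because $t/\mathcal N(t)^2$ is nondecreasing. It equals $1$ on $[1,\infty)$ and a constant $w_0\in(0,1)$ near zero.

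Let $\tilde w$ be its least concave majorant. For every $\tau_1$ we have $w(\tau)\le w(\tau_1)(1+\tau/\tau_1)$. Hence $w\le\tilde w\le2w$ and $\tilde w(0+)=w_0$. Also $\tilde w=1$ on $[1,\infty)$. Setting $\Gamma(ds)=-s\,\tilde w''(ds)$, we get
$$\tilde w(\tau)=w_0+\int\min(1,\tau/s)\,\Gamma(ds),\qquad\gamma=1-w_0 .$$
On an interval where $w$ is constant, $\tilde w$ is affine, since otherwise it could be lowered to its chord. So $\Gamma$ has no mass in the interior of such an interval.

Now $q(\tau)=w_0+\int\frac\tau{s+\tau}\,d\Gamma$ lies between $w/2$ and $2w$. Thus $\beta(t)\,q(\beta(t))\in[\frac1{2t},\frac2t]$. By (3), the concavity of $\tau$, and (13),
$$\tfrac12\beta(t)\le\tau(1/t)\le2\beta(t),\qquad N\asymp\mathcal N .$$

*Step 2: the teacher and the lower bounds.* Let $\vartheta\in[1,\infty]$ be a random time with $\mathbb P(\vartheta>t)=\mathcal B(t)$. Let $P$ be the law of $\beta(\vartheta)$, where $\beta(\infty)=0$. We have
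$$1-h_s(t)=s\int_0^t\varphi_s\le\frac{3s}{\tau(1/t)}\le\frac{6s}{\beta(t)} .$$
By (16), this is at most $\frac12$ when $s=\beta(\vartheta)$ and $\vartheta>144t$. Since $\ell_s\ge h_s^2N$,
$$L_G(t)\ge\tfrac14N(t)\,\mathcal B(144t)\gtrsim\mathcal N(t)\,\mathcal B(t).$$
Lemma 5, applied at time $2t$, gives the lower bound on $L_T$. By the same lemma, both upper bounds will follow from
$$\mathcal N(t)\,L_T(t)\lesssim\Lambda\,\mathcal B(t)\qquad\text{for all }t>0.\tag{17}$$
For $t\le1$ this is immediate, since $L_T\le1$.

*Step 3: growth times.* Call $t=M^u$ a growth time if $u\in\operatorname{supp}d\nu$. From $e^{-2y}\le(1+y)^{-2}$ and (14), for all $t>0$,
$$\mathcal N(t)\,\varphi_s(2t)\lesssim\min\big(1,\beta(t)^2/s^2\big).\tag{18}$$
Let $I(t)$ be the integral of the right side against $P$. The density of $\vartheta$ at $v$ is $O(\mathcal B(v)/v)$, and $\mathcal B/\beta^2=M^{\chi}$. So at a growth time,
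$$I(t)\lesssim\mathcal B(t)+\beta(t)^2\int_1^t\frac{\mathcal B(v)}{\beta(v)^2}\,\frac{dv}v\lesssim\Lambda\,\mathcal B(t).\tag{19}$$
This proves (17) at growth times.

*Step 4: a spectral gap.* Every other $t>1$ lies in a maximal interval $(t_a,t_b)$ on which $\mathcal N$ equals a constant $\mathcal N_0$. Here $t_a$ is a growth time, and $t_b$ is a growth time or $\infty$. For large $M$ we have $t_b\ge4t_a$. Write $\beta_a=\beta(t_a)$ and $\beta_b=\beta(t_b)$. We claim that, for absolute constants $C,c>0$,
$$\Phi_s\text{ has no mass in }(C/t_b,\;x_s),\qquad x_s=c\min(1/t_a,\;s/\mathcal N_0).\tag{20}$$
The argument follows the support criterion of Silverstein and Choi (1995).

The measure $\Gamma$ vanishes on $(\beta_b,\beta_a)$. On this interval $\tilde w(\tau)=c_0+c_1\tau$, where
$$c_0=w_0+\Gamma(0,\beta_b],\qquad c_1=\int_{s\ge\beta_a}s^{-1}d\Gamma .$$
Since $1\le\mathcal N_0\tilde w\le2$ there, we get $c_1\le2/(\mathcal N_0\beta_a)$ and $\frac12\le\mathcal N_0c_0\le2$.

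Put $\xi(\omega)=\omega\,q(-\omega)$, so that
$$\frac{\xi(\omega)}\omega=w_0+\int\frac\omega{\omega-s'}\,\Gamma(ds'),\qquad\xi'(\omega)=w_0+\int\Big(1-\frac{s'^2}{(\omega-s')^2}\Big)\Gamma(ds').$$
On $\Omega=(C_0\beta_b,\;\beta_a/C_0)$, both quantities equal $c_0(1+O(1/C_0))+O(c_1\omega)$, which is $c_0(1+O(1/C_0))$. Fix a large absolute constant $C_0$. Then $\xi'>0$ and $\xi(\omega)\asymp\omega/\mathcal N_0$ on $\Omega$. In particular $\xi(\Omega)\supset(C/t_b,\,c/t_a)$.

Near each point of $\xi(\Omega)$, the local inverse of $\xi$ is analytic and sends points of $\mathbb C_+$ into $\mathbb C_+$. By the uniqueness statement in B.1, it equals $\omega(\zeta)$. So the Stieltjes transform $1/(s-\omega(\zeta))$ of $\Phi_s$ extends analytically across $\xi(\Omega)$ with real values. The only exception is a pole at $\xi(s)\asymp s/\mathcal N_0$ when $s\in\Omega$. Stieltjes inversion gives (20).

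*Step 5: flat times.* Let $t\in(t_a,t_b)$. The event $\vartheta>t$ contributes $O(\mathcal B(t))$ to (17), by (18). If $\vartheta\le t$ and $s=\beta(\vartheta)$, then $x_s=c/\max(t_a,\vartheta)$. By (20),
$$\varphi_s(2t)\le e^{2C}\varphi_s(2t_b)+e^{-x_st}\varphi_s(t).$$
When $t_b=\infty$ the first term is absent, since $\varphi_s$ is integrable and so $\Phi_s\{0\}=0$. Apply (18) at times $t_b$ and $t/2$, and use $\beta(t/2)\le2\beta(t_a)$. We get
$$\mathcal N_0L_T(t)\lesssim\mathcal B(t)+I(t_b)+e^{-ct/t_a}I(t_a)+\mathbb E\big[e^{-ct/\vartheta};\,\vartheta\le t\big].$$
By (19), $I(t_b)\lesssim\Lambda\mathcal B(t_b)\le\Lambda\mathcal B(t)$. By (19) and (16), the third term is $O(\Lambda\mathcal B(t))$. The last term is at most $\sum_{j\ge0}e^{-c2^j}\mathcal B(t/2^{j+1})$, which is $O(\mathcal B(t))$ by (16). This proves (17). ∎

### B.7 The classification (Theorems 3 and 1)

*Theorem 3, necessity.* The functions $\nu_M(u)=\log_MN(M^u)$ are nonnegative and nondecreasing. By (1) they are $\frac12$-Lipschitz. By Lemma 5 they converge to $\nu$ on $(0,1]$, and hence on $[0,1]$. This gives (a).

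By (9), $L_G(t')/N(t')\le2L_G(t)/N(t)$ for $t\le t'$. Since $b=g-\nu$, this gives (b).

Let $u'<u\in\operatorname{supp}d\nu$. There are $u_2<u_3$ arbitrarily close to $u$ with $\nu(u_3)>\nu(u_2)$. Since $\chi=g+2u-3\nu$, statement (12) gives $\chi(u')\le\chi(u_2)+2(u_3-u_2)$. Letting $u_2,u_3\to u$ gives (c).

*Theorem 3, sufficiency.* Fix $\varepsilon>0$. Replace $\nu$ and $b$ by their linear interpolants on a grid so fine that $\nu$, $b$ and $\chi$ vary by at most $\varepsilon/2$ on each cell. A cell on which the interpolated $\nu$ increases meets the original $\operatorname{supp}d\nu$. So (c) still holds with an additive error $\varepsilon$.

Add $\varepsilon$ to $\nu$. Extend it to the left with slope $\frac12$ until it reaches zero, keeping $b$ constant. The function $\chi$ increases on the new piece, so the approximate form of (c) persists.

Rescaling $F$ shifts $u$, and rescaling $P$ shifts $b$. After these shifts Lemma 6 applies. It gives, for all large $M$, a model whose two curves are within $O(\varepsilon)$ of $(g,f)$ on the $\log_M$ scale. Now let $\varepsilon\to0$ along a sequence, choosing $M$ large enough at each step. ∎

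*Theorem 1.* Necessity follows by taking logarithms in (1) and (2).

Conversely, assume (I) and (II). By (I), $g-u/2$ is nonincreasing. So $g'\le\frac12$ exists almost everywhere, and $g(u)-g(u')\le\int_{u'}^ug'$ for $u'\le u$. Put
$$\nu(u)=\int_0^u\max(g',0),\qquad b=g-\nu .$$
Then (a) and (b) hold. It remains to check (c).

Let $G(u)=\max_{u'\le u}\big(g(u')+2u'\big)$. At an interior point with $g'(u)>0$, apply (II) with $u_2=u$ and $u_3\downarrow u$. This gives $G(u)=g(u)+2u$. By continuity, the equality holds on all of $\operatorname{supp}d\nu$.

Since $G\ge g+2u$ everywhere, at almost every point with $g'>0$ we have $G'=g'+2\ge3\nu'$. At almost every other point $G'\ge0=3\nu'$. As $G$ is monotone and $\nu$ is absolutely continuous, $G-3\nu$ is nondecreasing. Hence, for $u'\le u\in\operatorname{supp}d\nu$,
$$\chi(u')\le G(u')-3\nu(u')\le G(u)-3\nu(u)=\chi(u).$$
So $(g,\,g-2\nu)$ is a joint profile by Theorem 3. The models constructed there have $\gamma<1$ and $\lambda=0$, and they can be taken noiseless by Section 2.1. ∎

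### B.8 Noiseless test labels

The error against noiseless labels is
$$\mathcal E=L_G-\sigma^2=\sigma^2(N-1)+L^0,$$
where $L^0$ is the test error of the same model with the noise removed. Suppose that along a sequence of models $\mathcal E$ has a profile $g$ with $g(u_1)<g(u_2)>g(u_3)$ for some $u_1<u_2<u_3$. We show that $L_G$ has the same profile.

Put $t_i=M^{u_i}$. Since $N$ is nondecreasing, $\sigma^2(N(t_2)-1)\le\mathcal E(t_3)=o(\mathcal E(t_2))$. Hence $L^0(t_2)\sim\mathcal E(t_2)$, while $L^0(t_1)\le\mathcal E(t_1)=o(\mathcal E(t_2))$. By (9), $N(t_2)\to\infty$, and so $\sigma^2=o\big(L^0(t_2)/N(t_2)\big)$.

For $t\le t_2$, (9) gives $L^0(t_2)/N(t_2)\le2\mathcal E(t)$. For $t\ge t_2$, we have $\mathcal E(t)\ge\sigma^2(N(t_2)-1)$. Thus $\sigma^2=o(\mathcal E)$ uniformly in time, and $L_G\sim\mathcal E$. Conversely, the models of Theorem 1 have $\sigma=0$, so for them $\mathcal E=L_G$. ∎
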